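# When the Feedback Is Stale: Residual-Corrected Bandits for Tracking Changes with Few Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

A batched bandit policy sees its feedback only $B$ times during $T$ rounds. Very few batches suffice in a stationary environment. Esfandiari, Karbasi, Mehrabian and Mirrokni asked what regret is achievable when the environment changes $S$ times. We answer this question up to logarithmic factors: for $K$ arms and every $S\ge1$, the minimax regret is $\min\{T,\sqrt{SKT}+ST/B\}$. One policy attains this rate for all $S$ simultaneously. Its guarantee holds for arbitrary oblivious losses, with $S$ counting only the switches of the comparator, and extends to contextual bandits with a finite policy class. The method treats a stale decision as a proxy for the up-to-date decision and corrects it with one paired difference, measured at the latest batch boundary. Evenly paced boundaries with a random phase make the correction unbiased. The matching lower bound covers policies that know $S$ and adapt their batch sizes. For arbitrary losses, we also show that every deterministic schedule incurs regret $\Omega(T\min\{1,\sqrt{S/B}\})$.

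## 1 Introduction

Clinical trials, advertising campaigns and training pipelines commit to many decisions before any outcome is available. When the loss distributions are fixed, this restriction is mild: $O(\log\log T)$ batches recover the sequential minimax rate up to logarithmic factors [Perchet et al., 2016; Gao et al., 2019]. The schedules that achieve this collect feedback early and end with one very long batch.

Such schedules fail when the distributions change. Esfandiari et al. [2021] showed that a single change forces regret $\Omega(T/B)$, and their concluding section asks for regret bounds for every number $S$ of changes. There are two difficulties. Decisions within a batch rest on outdated observations. Moreover, the right speed of forgetting depends on $S$, which is usually unknown.

We approach the first difficulty through an idea of Saadi et al. [2026]. To select training data with a small proxy model, they measure its mismatch with a target model on rare paired audits, add this residual to the proxy, and pace the audits over the horizon. We apply this principle to *decisions* instead of rewards. The target is the distribution that a sequential learner would play now. The proxy is the distribution it would choose from data that are $m\approx T/B$ rounds old. Their mismatch is a sum of $m$ increments, and a randomly placed batch boundary audits a uniformly random one of them. Adding $m$ times that increment to the proxy reproduces the target in expectation.

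The corrected vector is a probability distribution only if the target moves slowly in every coordinate. Standard bandit learners do not, since one importance-weighted observation can change a weight by a constant factor. We therefore construct a learner that moves slowly and still adapts to an unknown $S$.

**Contributions.**

- We give a batched policy that combines residual correction, paced release of loss estimates, and a self-tuning learning rate (Section 4).
- With $K$ actions and $N$ experts, it has regret $\tilde O\big(\sqrt{(S+1)KT\log N}+(S+1)(T/B)\log N\big)$ against every comparator with $S$ switches, without knowing $S$ (Theorem 3). Here $\tilde O$ hides powers of $\log T$.
- We prove matching lower bounds up to logarithmic factors (Theorem 2), which settles the question of Esfandiari et al. (Corollary 1).
- We show that deterministic boundaries cannot give this guarantee for arbitrary losses (Proposition 2).

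## 2 Related Work

**Batched bandits.** For adversarial losses and a fixed comparator, Esfandiari et al. [2021] obtain the rate $\tilde\Theta(\sqrt{KT}+T/\sqrt B)$ for predetermined batch sizes, and a lower bound $\Omega(T/B)$ for adaptive ones. Our hard instances repeat their constructions over several periods. Qiao and Wu [2026] study batch structures that are imposed on the learner. Altschuler and Talwar [2018] limit changes of action while feedback arrives every round. In distributed prediction with full information, Kanade et al. [2012] offset stale play by communicating fully on randomly chosen blocks, a precursor of our use of random timing.

**Non-stationary bandits.** With immediate feedback and known $S$, Exp3.S has regret $\tilde O(\sqrt{SKT})$ [Auer et al., 2002]. For stochastic losses, knowledge of $S$ was removed by Auer et al. [2019] and, with contexts, by Chen et al. [2019]. Suk and Kpotufe [2022] and Abbasi-Yadkori et al. [2023] count only changes that affect the best arm. Adaptation to $S$ is impossible against an adaptive adversary [Marinov and Zimmert, 2021], but Zhang [2026] recently achieved it for $K$ arms against an oblivious one.

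Zhang's algorithm is the closest to ours, and we borrow its architecture: a main learner, randomized subroutines on dyadic intervals, and a credit that triggers larger learning rates. That result uses feedback after every round. We design components that move slowly and obtain the same rate, up to logarithmic factors, with about $\sqrt{ST/K}$ batches. For general expert classes, we are not aware of an earlier guarantee of this order with adversarial losses and unknown $S$, even when $B=T$.

**Residual correction.** Saadi et al. [2026] correct reward estimates and update their controller in every round. They do not consider batches. Our correction is a randomized telescoping sum, a device known in simulation [Rhee and Glynn, 2015], and we combine it with rejection sampling. The weight updates are variants of tracking algorithms [Herbster and Warmuth, 1998] and of Prod [Cesa-Bianchi et al., 2007].

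## 3 Problem Formulation

**Actions and experts.** There are $K\ge2$ actions, $N\ge2$ experts and $T\ge2$ rounds. In round $t$, expert $i$ recommends an action $\xi_t(i)\in[K]$ and has loss $\ell_t(i)\in[0,1]$. Experts that recommend the same action have the same loss. In a contextual bandit, the experts are policies applied to the current context. The $K$-armed bandit is the case $N=K$ and $\xi_t(i)=i$.

**Assumption 1 (Oblivious environment).** The sequence $(\xi_t,\ell_t)_{t\le T}$ is fixed before the game.

**Batched feedback.** A $B$-batch policy divides the horizon into at most $B\le T$ consecutive batches. At the start of a batch, it announces the length of the batch and an expert $A_t$ for each of its rounds. At the end, it observes $\xi_t$ and $\ell_t(A_t)$ for these rounds. Its choices may be randomized and may depend on earlier batches.

**Objective.** For $0\le S<T$, the switching regret is
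$$R_T(S)=\mathbb E\sum_{t=1}^T\ell_t(A_t)-\min_{i_1,\dots,i_T}\sum_{t=1}^T\ell_t(i_t),$$
where the minimum is over sequences with at most $S$ switches.

In the *piecewise-stationary* $K$-armed problem, the loss vectors are drawn independently from distributions that change at most $S$ times. With means $\mu_t$, the dynamic regret is $\mathbb E\sum_t(\mu_t(A_t)-\min_a\mu_t(a))$. Conditioning on the losses shows that any uniform bound on $R_T(S)$ also bounds the dynamic regret.

## 4 Residual-Corrected Bandits

Our upper bounds are trivial for $B=1$, so let $B\ge2$. Set
$$m=\Big\lceil\frac T{B-1}\Big\rceil\le\frac{3T}B,\qquad \bar\eta=\frac1{100m},\qquad H=\lfloor\log_2T\rfloor+1,$$
$$\alpha=\frac1{N(100T)^2},\qquad \Lambda=\ln\frac2\alpha=O(\log NT).$$
Every learning rate $\eta$ will lie in $[1/(100T),\bar\eta]$, so that $N\alpha\le\eta^2$ and $\eta\le1/100$. We write $|u|=\sum_iu(i)$.

### 4.1 Corrected Decision

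The policy simulates a sequential *reference learner*. In round $t$, this learner holds a positive distribution $w_t$ over pairs $\omega=(h,i)$, where $h\in\{0,\dots,H\}$ is a *channel* and $i$ is an expert. It is charged $\langle w_t,\ell_t\rangle$, with $\ell_t(h,i)=\ell_t(i)$. It then receives a message $O_t$. With probability $w_t(\omega)/2$, the message is $\omega$, together with $\xi_t$ and $\ell_t(\omega)$. With probability $1/2$, it is empty.

The reference learner is *stable* if there are positive distributions $w_{t|k}$, for $t-m\le k\le t$, such that:

- $w_{t|t}=w_t$;
- $w_{t|k}$ is computable from the learner's random seed and the messages of rounds before $k$;
- $|\ln w_{t|k}(\omega)-\ln w_{t|k-1}(\omega)|\le1/(5m)$ for all $\omega$ and $t-m<k\le t$.

We call these distributions *forecasts*.

Draw a phase $U$ uniformly from $\{0,\dots,m-1\}$. Start a batch at round 1 and at every round congruent to $U$ modulo $m$. Let $\tau(t)$ be the largest integer at most $t$ that is congruent to $U$, possibly nonpositive. The corrected decision is
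$$x_t=\underbrace{w_{t|t-m}}_{\text{proxy}}+m\,\underbrace{\big(w_{t|\tau(t)}-w_{t|\tau(t)-1}\big)}_{\text{paired residual}}.\tag{1}$$
It is available at the start of the batch containing $t$.

> **Algorithm 1: Residual-corrected batching**
>
> **Input:** a stable reference learner.
>
> 1. Draw $U$ and the seed of the reference learner independently.
> 2. At the start of a batch, draw $\omega_t=(h_t,A_t)\sim x_t$ independently for each of its rounds. Announce the experts $A_t$.
> 3. At the end of the batch, process its rounds in order. Compute $w_t$. With probability $w_t(\omega_t)/(2x_t(\omega_t))$, pass $\omega_t$ and its feedback to the reference learner. Otherwise pass an empty message.

The rest of this section constructs the reference learner.

### 4.2 Paced Loss Estimates

Channel $h$ holds a distribution $y^h_t$ over experts, and
$$w_t(0,i)=\tfrac12y^0_t(i),\qquad w_t(h,i)=\tfrac1{2H}y^h_t(i)\quad(h\ge1).\tag{2}$$
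The message thus belongs to channel $h$ with probability $\pi_0=1/4$ or $\pi_h=1/(4H)$. Each channel uses the estimate
$$X^h_t(i)=\frac{\ell_t(i)\,\mathbf 1\{O_t=(h,i')\text{ for some }i'\text{ with }\xi_t(i')=\xi_t(i)\}}{\pi_h\sum_{i':\,\xi_t(i')=\xi_t(i)}y^h_t(i')}.$$
Let $\mathbb E_t$ denote expectation given everything that precedes $O_t$. Grouping the experts by action gives
$$\mathbb E_tX^h_t(i)=\ell_t(i),\qquad\sum_iy^h_t(i)\,\mathbb E_t\big[X^h_t(i)^2\big]\le K/\pi_h.\tag{3}$$

These estimates are too large to be used at once. A component with learning rate $\eta$ keeps an initially empty buffer for each expert and releases at most two units of loss per round:
$$s_t(i)=\min\{Q_t(i),2\},\qquad Q_{t+1}(i)=\min\Big\{Q_t(i)-s_t(i)+X_t(i),\ \frac1{8\eta}\Big\}.\tag{4}$$
Here $X_t$ is the estimate of the component's channel.

### 4.3 Incumbent and Challengers

Channel 0 runs the *incumbent* $y^0_t=q_t$. It has a rate $\eta$, starts from the uniform distribution, and updates
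$$q_{t+1}(i)\propto\max\{q_t(i)e^{-\eta s_t(i)},\alpha\}.\tag{5}$$
Let $Y_t=4\ell_t(i)$ if $O_t=(0,i)$, and let $Y_t=0$ if the message does not belong to channel 0. Then $\mathbb E_tY_t=\langle q_t,\ell_t\rangle$.

Each channel $h\ge1$ runs a *challenger*, which has its own rate $\gamma$, its own buffers, and a weight vector $u_t$ whose entries start at $\alpha$. It plays
$$y^h_t=(1-|u_t|)\,q_t+u_t.$$
With $g_t(i)=Y_t-s_t(i)\in[-2,4]$, it updates
$$v_t(i)=u_t(i)\big(1+\gamma g_t(i)\big),\qquad c_t=\frac{(|v_t|-1/4)_+}{\gamma},\qquad u_{t+1}(i)=\max\Big\{\alpha,\frac{v_t(i)}{1+4\gamma c_t}\Big\}.\tag{6}$$
Its weights grow on experts that outperform the incumbent. Total weight above $1/4$ is removed and recorded as *credit* $c_t$.

### 4.4 Epochs and Forecasts

Assume $H^3K\le T$, since otherwise the bound of Theorem 3 exceeds $T$. Let $J$ be the largest integer $J\ge0$ such that
$$2^{-J}\bar\eta\ge\sqrt{\Lambda/(H^3KT)},$$
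or $J=0$ if there is none. Set $\eta_j=2^{j-J}\bar\eta$ for $0\le j\le J$. These rates lie in the required range, and $J+1\le H$.

The learner runs in epochs $e=0,\dots,J$, until the horizon is reached.

- Epoch $e$ starts a fresh incumbent with rate $\eta_e$.
- Channel $h\ge1$ starts a fresh challenger at the first round of the epoch, and at the first round of each dyadic interval $\{(k-1)2^{h-1}+1,\dots,k2^{h-1}\}$.
- Each challenger draws its rate independently when it starts. The rate is $\eta_j$ with probability $\eta_e/\eta_j$ for $e<j\le J$, and $\eta_e$ with the remaining probability.
- For $e<J$, an *alarm* occurs at the first round in which the total credit of the epoch reaches $\theta_e=80H^3\eta_eKT$. The epoch then lasts $m$ more rounds. Epoch $J$ has no alarm.

Because of these $m$ extra rounds, the seed and the messages before round $t-m$ determine the starting rounds of all components in charge at round $t$. To obtain $w_{t|k}$, evaluate (2) with these components, giving each one its weights from round $k$, or its initial weights if it starts after round $k$.

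We call Algorithm 1 with this reference learner **RC-Adaptive**. The simpler policy **RC-Fixed** uses one incumbent throughout and sets $u_t=0$ in all other channels.

## 5 Analysis

We treat a known number of switches in Section 5.1 and an unknown number in Section 5.2. Proofs are given in Appendix A. Write $r_t(i)=\langle q_t,\ell_t\rangle-\ell_t(i)$. A random interval $I$ is *predictable* if the event $\{t\in I\}$ is determined before $O_t$ is drawn.

### 5.1 Known Number of Switches

**Proposition 1 (Validity).** *For every stable reference learner, Algorithm 1 is a well-defined $B$-batch policy. The simulated learner has the same law as in the sequential protocol, and $\mathbb E\,\ell_t(A_t)=\mathbb E\langle w_t,\ell_t\rangle$ for all $t$. The reference learners of RC-Fixed and RC-Adaptive are stable.*

The rejection step matters here. The observations collected by the policy depend on the phase $U$, but the accepted messages do not. From now on, it suffices to analyze the sequential reference learner.

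**Lemma 1 (Incumbent).** *For an incumbent with rate $\eta$, an expert $i$, and a predictable interval $I$ within the incumbent's lifetime,*
$$\mathbb E\sum_{t\in I}r_t(i)\le\frac{2\Lambda}\eta+34\eta K\,\mathbb E|I|.$$

**Theorem 1 (Known $S$).** *Let $K\le T$. RC-Fixed with $\eta=\min\{\bar\eta,\sqrt{(S+1)\Lambda/(KT)}\}$ satisfies*
$$R_T(S)\le36\sqrt{(S+1)KT\Lambda}+600\,(S+1)\Lambda\,\frac TB.$$

Batching enters only through the cap $\bar\eta$ on the learning rate. Both terms are necessary.

**Theorem 2 (Lower bounds).** *There is a universal $c>0$ such that the following holds for every $B$-batch policy, even one that knows $S$.*

*(a) For $1\le S<T$, some piecewise-stationary $K$-armed Bernoulli environment with at most $S$ changes forces dynamic regret at least*
$$c\min\{T,\sqrt{SKT}+ST/B\}.$$

*(b) For $N\ge K$ and $0\le S<T$, some oblivious environment forces*
$$R_T(S)\ge c\min\Big\{T,\ \sqrt{(S+1)KT\,\frac{\ln N}{\ln K}}+\frac{(S+1)T\ln N}B\Big\}.$$

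For bounded $K$ and $N\ge T$, Theorems 1 and 2 match up to a constant factor. The next result explains the random phase.

**Proposition 2 (Deterministic schedules).** *Let $N=K=2$. For every policy with deterministic, predetermined batch boundaries, some oblivious environment forces $R_T(S)\ge\frac T8\min\{1,\sqrt{(S+1)/B}\}$.*

With two arms, such a policy needs $\Omega(T)$ batches to reach switching regret $O(\sqrt{ST})$ when $1\le S=o(T)$. RC-Fixed comes within a logarithmic factor of this rate with $\sqrt{ST}$ batches.

### 5.2 Unknown Number of Switches

The gain of a challenger over the incumbent is $G_t=\langle q_t-y^h_t,\ell_t\rangle=\sum_iu_t(i)r_t(i)$.

**Lemma 2 (Credit).** *Condition on the history at the start of a challenger, including its rate $\gamma$. For every predictable initial interval $I$ of its lifetime and every expert $i$,*
$$\mathbb E\sum_{t\in I}G_t\ \ge\ \mathbb E\sum_{t\in I}\big(c_t-21\gamma HK\big),\tag{7}$$
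$$\mathbb E\sum_{t\in I}r_t(i)\ \le\ \frac{2\Lambda}\gamma+\mathbb E\sum_{t\in I}\big(4c_t+16\gamma\big).\tag{8}$$

By (8), an incumbent that is too slow cannot accumulate much regret without producing credit, and hence an alarm. By (7), credit reflects an actual reduction of the loss. If an alarm raises the rate unnecessarily, this reduction pays for the next epoch.

**Theorem 3 (Unknown $S$).** *Under Assumption 1, RC-Adaptive uses at most $B$ batches and satisfies, simultaneously for all $0\le S<T$,*
$$R_T(S)\le700\,H^{5/2}\sqrt{(S+1)KT\Lambda}+2700\,H(S+1)\Lambda\,\frac TB.$$

Taking $N=K$ and combining this with Theorem 2(a) gives the answer to the open question.

**Corollary 1.** *For $K\ge2$, $1\le S<T$ and $1\le B\le T$, the minimax dynamic regret of $K$-armed bandits with $S$ changes and $B$ batches is*
$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{SKT}+\frac{ST}B\Big\}\Big).$$
*The upper bound requires no knowledge of $S$. It remains valid if the distributions change arbitrarily often, provided that the best arm changes at most $S$ times.*

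Whenever the sequential rate is nontrivial, $\tilde\Theta(\sqrt{ST/K})$ batches are thus necessary and sufficient to attain it.

## 6 Limitations and Conclusion

**Limitations.** The bounds concern expected regret and a known horizon, and logarithmic gaps remain. Obliviousness is used both in the correction and in the adaptation to $S$. Proposition 2 concerns arbitrary losses and does not rule out deterministic schedules for piecewise-stationary ones. The policy takes $O(N\log T)$ operations per round, which is prohibitive for very large policy classes. We have not optimized the constants or run experiments.

**Conclusion.** Up to logarithmic factors, each switch costs a batched learner one average batch length in addition to the sequential regret, even when the number of switches is unknown. A paired residual at a randomly timed boundary removes the bias of a stale decision, and paced loss estimates keep the corrected decision feasible. High-probability bounds and the exact logarithmic factors remain open.

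## A Proofs

Let $\mathcal F_{t-1}$ be generated by the messages and rate draws of rounds before $t$. The expectation $\mathbb E_t$ also conditions on the rates drawn at the start of round $t$. We define a component's state after its last round by applying its usual update.

We repeatedly use the following fact. For a bounded process $\Phi_t$ known before $O_t$, and a predictable interval $I$,
$$\mathbb E\sum_{t\in I}(\mathbb E_t\Phi_{t+1}-\Phi_t)=\mathbb E\sum_{t\in I}(\Phi_{t+1}-\Phi_t),$$
and the sum on the right telescopes.

### A.1 Proof of Proposition 1

*Feasibility.* There are at most $1+\lceil(T-1)/m\rceil\le B$ batches. The entries of $x_t$ sum to one. By stability, every forecast $w_{t|k}$ is within a factor $e^{1/5}$ of $w_t$, and $w_{t|k}-w_{t|k-1}\ge-w_{t|k-1}/(5m)$. Hence, coordinatewise,
$$x_t\ge\big(e^{-1/5}-\tfrac15e^{1/5}\big)w_t\ge\tfrac12w_t.$$
So $x_t$ is a distribution, and the acceptance probability is at most one.

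*Unbiasedness.* Condition on $U$, the seed and $(\omega_k,O_k)_{k<t}$. The draw $\omega_t$ has law $x_t$, because earlier messages do not depend on it. Therefore $O_t=\omega$ with probability $w_t(\omega)/2$, which depends only on the seed and the earlier messages.

By induction, the seed and the messages have their sequential law and are jointly independent of $U$. Given them, all forecasts are fixed and $\tau(t)$ is uniform on $\{t-m+1,\dots,t\}$. The conditional mean of (1) is thus
$$w_{t|t-m}+\sum_{k=t-m+1}^t(w_{t|k}-w_{t|k-1})=w_t.$$
Since $\ell_t$ is fixed, $\mathbb E\,\ell_t(A_t)=\mathbb E\langle x_t,\ell_t\rangle=\mathbb E\langle w_t,\ell_t\rangle$.

*Stability.* The normalizer in (5) lies in $[e^{-2\eta},1+N\alpha]$. Hence $q_t(i)\ge\alpha/(1+N\alpha)\ge\alpha/2$ in every round. The ratio of the unnormalized weight to $q_t(i)$ then lies in the same interval as the normalizer, so
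$$|\ln q_{t+1}(i)-\ln q_t(i)|\le2\eta+N\alpha\le3\eta.\tag{9}$$

For a challenger, $|v_t|/(1+4\gamma c_t)=\min\{|v_t|,1/4\}=|v_t|-\gamma c_t$. Thus
$$|u_{t+1}|\le|v_t|-\gamma c_t+N\alpha\le\tfrac14+\gamma^2.\tag{10}$$
The last bound also holds for the initial weights. It follows that $|v_t|\le(1/4+\gamma^2)(1+4\gamma)$ and $0\le c_t\le5/4$. As $u_t(i)\ge\alpha$, the ratio $u_{t+1}(i)/u_t(i)$ lies between $(1-2\gamma)/(1+5\gamma)$ and $1+4\gamma$. Therefore
$$|\ln u_{t+1}(i)-\ln u_t(i)|\le8\gamma.\tag{11}$$
The map $z\mapsto\ln(1-e^z)$ is 1-Lipschitz where $e^z\le1/2$, so $\ln(1-|u_t|)$ also changes by at most $8\gamma$.

Consecutive forecasts differ by at most one update of each component. Their logarithms therefore differ by at most $11\bar\eta\le1/(5m)$. Computability of the forecasts was checked in Section 4.4. ∎

### A.2 Two Inequalities for the Buffers

Consider one buffer of a component with rate $\eta$. Set $\rho=8\eta$ and $\psi(x)=x-\rho x^2/2$. On $[0,1/\rho]$ we have $0\le\psi(x)\le\min\{x,1/(2\rho)\}$.

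**Lemma 3.** *Omit the expert index. Let $p_t\ge0$ be known before $O_t$, and let $p_{t+1}\ge(1-\rho)p_t$. Then*
$$s_t-\ell_t\le Q_t-\mathbb E_tQ_{t+1},\tag{12}$$
$$p_t(\ell_t-s_t)\le\mathbb E_t[p_{t+1}\psi(Q_{t+1})]-p_t\psi(Q_t)+\tfrac\rho2\,p_t\big(\mathbb E_tX_t^2+8\big).\tag{13}$$

*Proof.* Inequality (12) follows from $Q_{t+1}\le Q_t-s_t+X_t$.

The parabola $\psi$ peaks at $1/\rho$, so $\psi(Q_{t+1})\ge\psi(Q_t-s_t+X_t)$. Expanding the right side and using $(X_t-s_t)^2\le X_t^2+4$ gives
$$\mathbb E_t\psi(Q_{t+1})\ge\psi(Q_t)+\ell_t-s_t+\rho Q_t(s_t-\ell_t)-\tfrac\rho2(\mathbb E_tX_t^2+4).$$
We have $Q_t(s_t-\ell_t)\ge Q_t-1$. Indeed, $s_t-\ell_t\ge1$ if $Q_t\ge2$, and otherwise the left side is at least $Q_t^2-Q_t\ge Q_t-1$. Finally,
$$p_{t+1}\psi(Q_{t+1})\ge p_t\psi(Q_{t+1})-\rho p_tQ_{t+1},\qquad\mathbb E_tQ_{t+1}\le Q_t+1.$$
Combining these bounds cancels the terms $\rho p_tQ_t$ and gives (13). ∎

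By (9) and (11), the lemma applies to $p_t=q_t(i)$ with $\rho=8\eta$, and to $p_t=u_t(i)$ with $\rho=8\gamma$.

### A.3 Proofs of Lemma 1 and Theorem 1

The normalizer in (5) is at most $1-\eta\langle q_t,s_t\rangle+2\eta^2+N\alpha$. Consequently,
$$\langle q_t,s_t\rangle-s_t(i)\le\frac{\ln q_{t+1}(i)-\ln q_t(i)}\eta+3\eta.$$
Decompose
$$r_t(i)=\langle q_t,\ell_t-s_t\rangle+\big(\langle q_t,s_t\rangle-s_t(i)\big)+\big(s_t(i)-\ell_t(i)\big).$$
Bound the first term by (13) and (3), and the last by (12). With
$$\Phi_t=\langle q_t,\psi(Q_t)\rangle+\frac{\ln q_t(i)}\eta-Q_t(i),$$
we obtain
$$r_t(i)\le\mathbb E_t\Phi_{t+1}-\Phi_t+4\eta(4K+8)+3\eta\le\mathbb E_t\Phi_{t+1}-\Phi_t+34\eta K.\tag{14}$$
The range of $\Phi$ has length at most $(1/16+\Lambda+1/8)/\eta\le2\Lambda/\eta$. Summing over $I$ proves Lemma 1.

Apply the lemma to each constant segment of the comparator. Proposition 1 gives
$$R_T(S)\le\frac{2(S+1)\Lambda}\eta+34\eta KT.$$
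Substituting $\eta$ and using $1/\bar\eta\le300T/B$ proves Theorem 1. ∎

### A.4 Proof of Theorem 2

Let $1\le M\le T/2$ be an integer and $n=2\lfloor T/(2M)\rfloor\ge T/(2M)$. Use $M$ periods of $n$ rounds. The final distribution persists on any remaining rounds, which contribute nonnegative dynamic regret. In both constructions below, one arm is optimal throughout each period.

*Statistical term.* The proof of Theorem 5.1 of Auer et al. [2002] gives a prior over stationary $K$-armed Bernoulli instances under which every sequential policy has expected pseudo-regret at least $\frac1{20}\min\{n,\sqrt{Kn}\}$ in $n$ rounds. Draw an independent instance for each period. There are at most $M-1$ changes, and the expected dynamic regret is at least
$$\tfrac1{40}\min\{T,\sqrt{MKT}\}.\tag{15}$$

*Batch term.* Independently in each period, draw a uniform position $\nu\in[n]$ and a uniform arm in $\{1,2\}$. That arm has loss 0 from position $\nu$ to the end of the period. All other losses are 1. There are at most $2M-1$ changes.

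Fix the randomness of the policy and condition on the periods before period $g$. Consider the hypothetical run in which all losses of period $g$ are 1. Its batches cut the first half of the period into $k_g$ pieces, of lengths $n_1,\dots,n_{k_g}$.

If $\nu$ falls in one of these pieces, the actual actions agree with the hypothetical ones through the end of that piece. Each round from $\nu$ to that end then costs at least $1/2$ in expectation. The conditional regret of the period is therefore at least
$$\frac1n\sum_{l=1}^{k_g}\frac{n_l^2}4\ge\frac n{16k_g}.$$

With conditional probability $1/2$ we have $\nu>n/2$, and then the actual run starts at least $k_g-1$ batches in the period. Hence $\sum_g\mathbb Ek_g\le2B+M$. By Jensen's inequality, the total expected regret is at least
$$\frac{nM^2}{16(2B+M)}\ge\frac1{96}\min\Big\{T,\frac{MT}B\Big\}.\tag{16}$$

*Part (a).* Take $M=\lceil S/2\rceil$ and use the larger of (15) and (16). Some environment in the support of the prior has at least the average regret.

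*Part (b).* Let $k=K$ for the first construction and $k=2$ for the second. Set $d=\lfloor\log_kN\rfloor$ and $M=\min\{(S+1)d,\lfloor T/2\rfloor\}$. Index $k^d$ experts by vectors in $[k]^d$, and let the other experts be duplicates.

Arrange the periods in consecutive groups of at most $d$. In the $l$-th period of a group, expert $a$ recommends action $a_l$. The last recommendations persist on the remaining rounds. One expert per group follows the optimal arms, so $S$ switches suffice. Averaging over the losses turns (15) and (16) into lower bounds on $R_T(S)$ for fixed loss sequences. The larger one gives the claim. ∎

### A.5 Proof of Proposition 2

Split the horizon into $M=S+1$ periods, each of length at least $T/(2M)$. The batches cut period $g$ into $k_g$ pieces, with $\sum_gk_g\le B+M$. On each piece, an independent fair coin selects one arm to have loss 0, and the other arm has loss 1. The expected loss of the policy is $T/2$.

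In a period with piece lengths $n_l$, the best arm's loss is below half the length of the period by $\frac12|\sum_ln_l\varepsilon_l|$, where the $\varepsilon_l$ are independent signs. Khintchine's inequality [Szarek, 1976] and the Cauchy–Schwarz inequality give
$$\mathbb E\Big|\sum_ln_l\varepsilon_l\Big|\ge\Big(\frac12\sum_ln_l^2\Big)^{1/2}\ge\frac T{2M\sqrt{2k_g}}.$$
By convexity, the average switching regret is at least
$$\frac T{4\sqrt2}\sqrt{\frac M{B+M}}\ge\frac T8\min\Big\{1,\sqrt{\frac MB}\Big\}.\qquad∎$$

### A.6 Proof of Lemma 2

*Gain.* We have $G_t=\mathbb E_t\langle u_t,g_t\rangle-\langle u_t,\ell_t-s_t\rangle$. By (10),
$$\langle u_t,g_t\rangle=\frac{|v_t|-|u_t|}\gamma\ge c_t+\frac{|u_{t+1}|-|u_t|}\gamma-\gamma.$$
Set $\Psi_t=|u_t|/\gamma-\langle u_t,\psi(Q_t)\rangle$, which is nonnegative because $\psi\le1/(16\gamma)$. Since $u_t\le y^h_t$ and $|u_t|\le1/2$, inequalities (13) and (3) give
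$$G_t\ge\mathbb E_t[c_t+\Psi_{t+1}]-\Psi_t-\gamma(16HK+17).$$
The initial value of $\Psi$ is $N\alpha/\gamma\le\gamma$. If $I$ is nonempty, charge this value to its first round. Summing over $I$ and using $16HK+18\le21HK$ proves (7).

*Detection.* Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, the update (6) gives
$$\ln u_{t+1}(i)-\ln u_t(i)\ge\gamma g_t(i)-16\gamma^2-4\gamma c_t.$$
Also, $r_t(i)=\mathbb E_tg_t(i)+s_t(i)-\ell_t(i)$. With $\Xi_t=\gamma^{-1}\ln u_t(i)-Q_t(i)$, inequality (12) yields
$$r_t(i)\le\mathbb E_t[\Xi_{t+1}+4c_t]-\Xi_t+16\gamma.$$
The range of $\Xi$ has length at most $2\Lambda/\gamma$. Summing over $I$ proves (8). ∎

### A.7 Proof of Theorem 3

Fix a comparator $(i_t)$ with at most $S$ switches and write $r_t=r_t(i_t)$. By (2), the instantaneous regret of the reference learner is
$$r_t-\frac1{2H}\sum_{h=1}^HG^h_t,$$
where $G^h_t$ is the gain of the challenger in channel $h$.

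Let $\mathcal T_e$ be the set of rounds of epoch $e$, which is a predictable interval, and let $\mathcal R_e$ be the expected regret on it. Set
$$P_e=\mathbb P(\mathcal T_e\ne\emptyset),\qquad\beta_e=H^2\eta_eKT,$$
with $P_{J+1}=0$ and $\beta_{J+1}=2\beta_J$. Thus $\theta_e=80H\beta_e$. Fix an index $j\in\{0,\dots,J\}$, to be chosen in Step 5.

*Step 1 (cost of the challengers).* In epoch $e$, a new challenger has expected rate at most $(J-e+1)\eta_e\le H\eta_e$. Its lifetime is contained in its dyadic interval, truncated at $T$, which is known before the rate is drawn. Within one channel and one epoch, these intervals are disjoint. The expected sum of the rates over all rounds and channels of the epoch is therefore at most $H^2\eta_eTP_e$.

Credit is nonnegative, and it totals at least $\theta_e$ whenever epoch $e+1$ starts. Summing (7) over the challengers and dividing by $2H$ gives
$$\mathcal R_e\le\mathbb E\sum_{t\in\mathcal T_e}r_t+11\beta_eP_e-20\beta_{e+1}P_{e+1}.\tag{17}$$

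*Step 2 (epochs $e\ge j$).* Apply Lemma 1 to the intersection of $\mathcal T_e$ with each comparator segment. Since $H\ge2$,
$$\mathbb E\sum_{t\in\mathcal T_e}r_t\le\frac{2(S+1)\Lambda}{\eta_e}+9\beta_eP_e.$$
After substitution in (17), the terms $20\beta_eP_e$ telescope:
$$\sum_{e\ge j}\mathcal R_e\le\frac{4(S+1)\Lambda}{\eta_j}+20\beta_j.\tag{18}$$

*Step 3 (one interval of an epoch $e<j$).* Each comparator segment is a disjoint union of dyadic intervals, with at most two of each length. This gives a deterministic partition $\mathcal D$ of $[T]$ into at most $2H(S+1)$ dyadic intervals on which the comparator is constant.

Condition on the history before the first round $t_e$ of the epoch. Let $\sigma$ be its alarm round, or $T$ if there is no alarm. Take $D\in\mathcal D$ with $\max D\ge t_e$, and let $d=\max\{t_e,\min D\}$. We work on the event $\{d\le\sigma\}\in\mathcal F_{d-1}$. On this event, a challenger starts at round $d$ in the channel with interval length $|D|$. Let $\gamma_D$ be its rate and $C_D$ its credit up to round $\sigma$.

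The rate $\gamma_D$ can influence $\sigma$. We handle this dependence with an optimal stopping value that does not depend on $\gamma_D$. Let $z_t=(q_t,Q_t)$ be the incumbent's state. Given the past, the law of $z_{t+1}$ depends only on $t$ and $z_t$, and $r_t$ is a function of $t$ and $z_t$. Define backwards on $D$
$$V_{\max D+1}=0,\qquad V_t(z)=\max\big\{0,\ r_t(z)+\mathbb E[V_{t+1}(z_{t+1})\mid z_t=z]\big\}.$$
Backward induction with (14) shows that $V_t(z)\le\sup\Phi-\Phi(z)+34\eta_eK(\max D+1-t)$. Hence
$$0\le V_t\le W:=\frac{2\Lambda}{\eta_e}+34\eta_eKT.$$
Summing the inequalities $r_t\le V_t(z_t)-\mathbb E_tV_{t+1}(z_{t+1})$ gives
$$\mathbb E\Big[\sum_{t\in D\cap[d,\sigma]}r_t\ \Big|\ \mathcal F_{d-1}\Big]\le V_d(z_d).\tag{19}$$

To bound $V_d(z_d)$, which is $\mathcal F_{d-1}$-measurable, condition also on $\gamma_D=\eta_j$. Let $I$ be the longest initial interval of $D\cap[d,\sigma]$ on which $V_t(z_t)>0$. It is predictable, and on it $r_t=V_t(z_t)-\mathbb E_tV_{t+1}(z_{t+1})$.

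At round $d+|I|$, the value is at most $W$, and it is zero unless $\sigma\in D$. Telescoping and then applying (8) gives
$$\begin{aligned}V_d(z_d)&\le\mathbb E\Big[\sum_{t\in I}r_t+W\mathbf 1\{\sigma\in D\}\ \Big|\ \mathcal F_{d-1},\gamma_D=\eta_j\Big]\\&\le\frac{2\Lambda}{\eta_j}+16\eta_j|D|+\mathbb E\big[4C_D+W\mathbf 1\{\sigma\in D\}\mid\mathcal F_{d-1},\gamma_D=\eta_j\big].\end{aligned}$$
The variable in the last expectation is nonnegative, and $\mathbb P(\gamma_D=\eta_j\mid\mathcal F_{d-1})=\eta_e/\eta_j$. Therefore
$$V_d(z_d)\le\frac{2\Lambda}{\eta_j}+16\eta_j|D|+\frac{\eta_j}{\eta_e}\,\mathbb E\big[4C_D+W\mathbf 1\{\sigma\in D\}\mid\mathcal F_{d-1}\big].\tag{20}$$

*Step 4 (summing over intervals and epochs $e<j$).* Multiply (19) and (20) by $\mathbf 1\{d\le\sigma\}$, take expectations, and sum over $D$. Only one interval contains $\sigma$. The total credit up to $\sigma$ is at most $\theta_e+5H/4$, because each channel adds at most $5/4$ per round. The rounds after the alarm contribute at most $m$. If $n_e$ denotes the number of intervals of $\mathcal D$ that meet $\mathcal T_e$, then
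$$\mathbb E\sum_{t\in\mathcal T_e}r_t\le m+\frac{2\Lambda\,\mathbb En_e}{\eta_j}+16\eta_jT+\frac{\eta_j}{\eta_e}\big(4\theta_e+5H+W\big).$$

Here $J\ge1$, so $\eta_e\ge\sqrt{\Lambda/(H^3KT)}$. This implies $H\beta_e\ge\Lambda/\eta_e\ge5H$ and $W\le7H\beta_e$. The last term above is thus at most $328H\beta_j$. Moreover, $16\eta_jT\le H\beta_j$ and $11\beta_e\le3H\beta_j$. By (17),
$$\mathcal R_e\le m+\frac{2\Lambda\,\mathbb En_e}{\eta_j}+332H\beta_j.$$

There are at most $H$ epochs, and $\sum_en_e\le|\mathcal D|+H\le3H(S+1)$. Sum over $e<j$, add (18), and use $m\le1/(100\eta_j)$. By Proposition 1, for every $j$,
$$R_T(S)\le\frac{9H(S+1)\Lambda}{\eta_j}+340H^4\eta_jKT.\tag{21}$$

*Step 5 (choice of $j$).* Let $\eta^\star=\sqrt{(S+1)\Lambda/(H^3KT)}$. Take the smallest $j$ with $\eta_j\ge\eta^\star$, or $j=J$ if there is none. Consecutive rates differ by a factor of two, and $\eta_0\le2\sqrt{\Lambda/(H^3KT)}$ by the definition of $J$. In both cases,
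$$\eta_j\le2\eta^\star,\qquad\frac1{\eta_j}\le\frac1{\eta^\star}+\frac{300T}B.$$
Substitution in (21) proves the theorem. The index $j$ is used only in the analysis, so the same policy satisfies the bound for every $S$. ∎
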